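# SHARP ITERATION BOUNDS FOR GENERAL PACKING PROBLEMS WITH WEAK BLOCK SOLVERS AND FEW STORED POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Jansen and Zhang solve the packing problem with $M$ convex constraints to within a factor $c(1+\varepsilon)$ by $O(M(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M))$ calls to a $c$-approximate block solver, whatever the value of $c$. We find the best bound that is independent of $c$, including its leading constant, for deterministic methods that store $o(M)$ convex combinations of block solutions. The solver may give any admissible answer at each call. As $\varepsilon\to0$ and $M\to\infty$ this bound is $(3+o(1))M\varepsilon^{-2}$, and one stored point suffices to attain it. If a method stores one point and its step length depends on the new block solution only through its cost, as in the rule of Jansen and Zhang, the best bound is $(4+o(1))M\varepsilon^{-2}$. For fixed $c>1$ both lower bounds hold with an additional factor $(1-1/c)^2$.

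## 1. Introduction.

Let $f_1,\ldots,f_M$ be nonnegative continuous convex functions on a nonempty convex compact set $B$. The *general packing problem*, also called *min-max resource sharing*, is

$$(P)\qquad \lambda^*=\min_{x\in B}\lambda(x),\qquad \lambda(x)=\max_{1\le m\le M}f_m(x).$$

We assume $\lambda^*>0$. We write $e$ for the all-ones vector, $e_m$ for the unit vectors, and $P=\{p\ge0\mid e^Tp=1\}$ for the set of price vectors. The function $\Lambda(p)=\min_{x\in B}p^Tf(x)$ satisfies $\Lambda(p)\le\lambda^*$ on $P$. The set $B$ is accessible only through a *weak block solver* of ratio $c\ge1$:

$$ABS(p,c)\qquad \text{return some }\hat x\in B\text{ with }p^Tf(\hat x)\le c\,\Lambda(p).$$

Every such $\hat x$ is an admissible answer. In particular, a repeated price vector need not receive the same answer. For $\varepsilon\in(0,1)$ the primal and dual tasks are

$$(P_{\varepsilon,c})\qquad \text{find }x\in B\text{ with }\lambda(x)\le c(1+\varepsilon)\lambda^*,$$

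$$(D_{\varepsilon,c})\qquad \text{find }p\in P\text{ with }\Lambda(p)\ge(1-\varepsilon)\lambda^*/c.$$

Algorithm $\mathcal L$ of Jansen and Zhang [9] solves $(P_{\varepsilon,c})$ in $O(M(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M))$ calls, or *coordination steps*. Each step replaces the iterate $x$ by $(1-\tau)x+\tau\hat x$, where $\tau$ comes from an explicit formula or from a line search. Their bound does not involve $c$. We ask how small such a bound can be, whether the line search makes a difference, and whether it helps to store more points.

A *$K$-point method* is a deterministic algorithm that holds a list of at most $K$ points of $B$, initially empty. In each step it chooses $p\in P$, receives $\hat x$, and forms the new list from convex combinations of $\hat x$ and the old list. Its output is a convex combination of the final list. Prices and coefficients may depend in any way on $c$ and on the whole history, and computation is free.

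A one-point method is *value-based* if its step length $\tau\in[0,1]$ depends on the newest answer $\hat x$ only through the value $p^Tf(\hat x)$. Dependence on earlier answers is unrestricted. Algorithm $\mathcal L$ with the step length (7) of [9] is value-based. With a line search it is a one-point method.

**New results.** We give a one-point method that solves both $(P_{\varepsilon,c})$ and $(D_{\varepsilon,c})$ in at most

$$3M\varepsilon^{-2}+4M\varepsilon^{-1}$$

steps (Theorem 1). Our main result is a matching lower bound. For $c>1$ put $\bar\varepsilon=\varepsilon c/(c-1)$. If $K\le M-2$, every $K$-point method for $(P_{\varepsilon,c})$ needs more than

$$\frac{3M}{\bar\varepsilon^{2}}\left[\left(1-\Big(\frac{K+1}{M}\Big)^{1/3}\right)^3-6\sqrt{\bar\varepsilon}\right]$$

steps in the worst case (Theorem 3). So among bounds valid for all $c$, the constant $3$ is optimal as $\varepsilon\to0$, even with $o(M)$ stored points. For every fixed $c>1$, the exponent in $\varepsilon^{-2}$ is optimal even with $M-2$ stored points.

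For value-based methods, $\lceil M/(\sqrt{1+\varepsilon}-1)^2\rceil$ steps suffice (Theorem 2), and more than $(M-24\sqrt M)/(\sqrt{1+\bar\varepsilon}-1)^2$ are necessary when $c>1$ and $\bar\varepsilon\le1$ (Theorem 4). The leading constant is now $4$. Inspecting the whole vector $f(\hat x)$ before choosing $\tau$ therefore saves asymptotically one quarter of the calls.

**Related results.** Garg and Könemann [6] obtained $O(M\varepsilon^{-2}\ln M)$ steps for linear packing. For $(P)$ with a weak block solver, Müller, Radke and Vygen [12] proved the bound $O(M\ln M(\ln\ln M+\varepsilon^{-2}))$, and Blankenburg [5] improved it to $O(M\varepsilon^{-2}\ln M)$. Both papers also treat several blocks. The bound $O(M(\varepsilon^{-2}+\ln M))$ of [9] requires $\ln c=O(\varepsilon)$. Theorem 1 removes all the logarithms, for every $c$.

Grigoriadis and Khachiyan [7] showed that $\Omega(M)$ steps are needed at fixed accuracy. Klein and Young [10] proved a lower bound of order $\varepsilon^{-2}\ln M$ times the width. It needs no storage restriction, but applies only while this quantity is below about $\sqrt M$. Building on it, Blankenburg [5] showed that his bound is optimal within a particular class of algorithms. By Theorem 1, that logarithmic factor is not necessary for one-point methods in general. Blanchard [4] proved lower bounds polynomial in $1/\varepsilon$ for convex feasibility with a limited number of bits of memory, which is a different model.

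The closest sharp constant known to us is due to Srivastava and Trevisan [13]. They showed that the barrier method of Batson, Spielman and Srivastava [3] is asymptotically optimal for online matrix sparsification. Their adversary uses noncommuting matrices, which have no counterpart in $(P)$.

**Main ideas.** We replace the logarithm in the potential of [9] by a reciprocal power. Exponent $1$ turns out to be right for value-based methods, and exponent $2$ for general step lengths. Potentials of this type are known from online learning [2] and from sparsification [1, 3]. Theorem 2 is an adaptation of the upper barrier argument in [3].

For the main lower bound, the solver maintains a price vector $q$ under which all stored points are too expensive. In each step it moves $q$ without changing the cost of any stored point, and loses only a little of $\sum_m q_m^{2/3}$. Moving in such a subspace and estimating the progress by the trace of its projection is a device from discrepancy theory; see Lovett and Meka [11].

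Section 2 introduces the potentials. Section 3 gives the algorithms, and Section 4 the lower bounds.

## 2. Reciprocal potential functions.

For $k\in\{1,2\}$ and $r\in\mathbb R^M$ define

$$\beta_k(r)=\inf\Big\{\sum_{m=1}^M(1-\eta r_m)^{-k}\ \Big|\ \eta\ge0,\ \eta r<e\Big\}. \tag{1}$$

Vector inequalities, including strict ones, are meant entrywise. The vector $r$ will be the excess of the current loads over a target.

By definition $0\le\beta_k\le M$, and $\beta_k$ is nondecreasing and invariant under positive scaling. Letting $\eta\to\infty$ shows that $\beta_k(r)=0$ if $r<0$. We call $r$ *active* if $r=0$ or $r$ has a positive entry.

**Lemma 1** *If $r$ is active, the infimum in (1) is attained at some $\eta$, and the numbers $z_m=1/(1-\eta r_m)$ satisfy*

$$\sum_m z_m^k=\sum_m z_m^{k+1}=\beta_k(r)\ge1 .$$

**Proof:** For $r=0$ take $\eta=0$. Otherwise the sum in (1) is convex in $\eta$ and tends to infinity as $\eta\to1/\max_m r_m$, so it has a minimizer. Either the minimizer is $0$, or the derivative $k\sum_m r_mz_m^{k+1}$ vanishes there. In both cases

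$$\sum_m(z_m^{k+1}-z_m^k)=\eta\sum_m r_mz_m^{k+1}=0 .$$

Finally, some $r_m$ is nonnegative, and for this index $z_m\ge1$. □

## 2.1. Normalized block solutions.

Our algorithms use only prices $p>0$. As $\lambda^*>0$, the value $v=p^Tf(\hat x)$ is then positive. We put $a=f(\hat x)/v$, so that $a\ge0$ and $p^Ta=1$. Thus

$$a=\sum_m(p_ma_m)\,\frac{e_m}{p_m} \tag{2}$$

is a convex combination of the vectors $e_m/p_m$. The next lemma shows that normalized answers suffice, so that no scaling phases are needed.

**Lemma 2** *Let $\hat x^j,v^j,a^j$ belong to the $j$th call. Suppose that weights $w^j\ge0$, not all zero, satisfy $\sum_jw^j(a^j-(1+\varepsilon)e)\le0$. Put $\omega=\sum_jw^j/v^j$. Then $x=\omega^{-1}\sum_j(w^j/v^j)\hat x^j$ solves $(P_{\varepsilon,c})$, and the price vector $\bar p$ of a call with the largest value $\bar v$ solves $(D_{\varepsilon,c})$.*

**Proof:** By convexity and $\sum_jw^j\le\omega\bar v$,

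$$f(x)\le\omega^{-1}\sum_jw^ja^j\le(1+\varepsilon)\bar v\,e .$$

Hence $\lambda^*\le\lambda(x)\le(1+\varepsilon)c\Lambda(\bar p)\le(1+\varepsilon)c\lambda^*$. Both claims follow, the second because $1/(1+\varepsilon)\ge1-\varepsilon$. □

## 3. The approximation algorithms.

In this section $\rho=1+\varepsilon$. The first algorithm maintains the quantities $x$ and $\omega$ of Lemma 2, together with $r=\sum_jw^j(a^j-\rho e)$. Each step multiplies all old weights by $\eta$ and adds the new answer with a positive weight $w$. When $\tau=1$ below, the old value of $x$ is not used.

**Algorithm** $\mathcal S(f,B,\varepsilon)$:

Initialize $r:=0$ and $\omega:=0$. Repeat the following coordination step until $r\le0$ holds at its end.

1. Compute $\eta$, $z$ and $\beta=\beta_2(r)$ as in Lemma 1. Set $r:=\eta r$ and $\omega:=\eta\omega$.
2. Put $\sigma=\beta^{-1}\sum_mz_m$, and let $\delta>0$ solve $3\delta+2\sigma\delta^2=\varepsilon$.
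3. Call the block solver with
$$p_m=\frac{z_m(z_m+\delta)(z_m+2\delta)}{\rho\beta},\qquad m=1,\ldots,M,$$
and obtain $\hat x$, $v$ and $a$.
4. Set $w:=\delta\big/\sum_mz_m(z_m+\delta)a_m$, then $r:=r+w(a-\rho e)$ and $\omega:=\omega+w/v$.
5. Set $x:=(1-\tau)x+\tau\hat x$ with $\tau=w/(v\omega)$.

Return $x$ and the price vector of a call with the largest value.

By Lemma 1 the prices sum to $(1+3\delta+2\sigma\delta^2)/\rho=1$. Computing $p$ and $\tau$ takes $O(M)$ arithmetic operations, a square root, and one convex minimization in a single variable. We assume this minimization to be exact, as the main analysis of [9] does for its own.

**Lemma 3** *The vector $r'$ produced in line 4 satisfies*

$$\sqrt{\beta_2(r')}\le\sqrt\beta-\frac{3\delta^2}{2\sqrt\beta}.$$

**Proof:** After line 1 we have $1-r_m=1/z_m$. Put $w_m=\delta(z_m+2\delta)/(\rho\beta)$. Since $\delta\le1/3$, $\beta\ge1$ and $z_m\le\beta^{1/3}$, we have $\rho w_m\le\delta+2\delta^2<1$. Consider the vectors

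$$r^{(m)}=\frac{r+w_m(e_m/p_m-\rho e)}{1-\rho w_m},\qquad\text{for which}\qquad e-r^{(m)}=\frac{e-r-(w_m/p_m)e_m}{1-\rho w_m}.$$

We have $w_m/p_m=1/z_m-1/(z_m+\delta)$. Hence $r^{(m)}<e$, and the convex function $F(y)=\sum_j(1-y_j)^{-2}$ takes the value

$$F(r^{(m)})=(1-\rho w_m)^2(\beta+2z_m\delta+\delta^2).$$

It follows that

$$\sqrt{F(r^{(m)})}\le\sqrt\beta\Big(1-\frac{z_m\delta+2\delta^2}{\beta}\Big)\Big(1+\frac{2z_m\delta+\delta^2}{2\beta}\Big)\le\sqrt\beta\Big(1-\frac{3\delta^2}{2\beta}\Big).$$

The same bound holds at every convex combination of the $r^{(m)}$. Take coefficients proportional to $p_ma_m(1-\rho w_m)/w_m$. By (2) and $\sum_mp_ma_m/w_m=1/w$, this combination is a positive multiple of $r+w(a-\rho e)=r'$. The claim follows from (1). □

**Theorem 1** *For every $c\ge1$ and $\varepsilon\in(0,1)$, the one-point method $\mathcal S$ solves $(P_{\varepsilon,c})$ and $(D_{\varepsilon,c})$ in at most $3M\varepsilon^{-2}+4M\varepsilon^{-1}$ coordination steps.*

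**Proof:** Correctness at termination follows from Lemma 2. Consider one step, and put $u=\sqrt\beta\ge1$ and $\Delta=3\delta^2/(2u)$. The Cauchy–Schwarz inequality gives $\sigma\le\sqrt M/u$. By line 2,

$$\varepsilon^2/\delta^2=(3+2\sigma\delta)^2=9+6\sigma\delta+2\sigma\varepsilon\le9+4\sigma\varepsilon .$$

Therefore $1/\Delta\le6u\varepsilon^{-2}+\frac83\sqrt M\varepsilon^{-1}$.

Let $G(u)=3u^2\varepsilon^{-2}+4\sqrt M\,u\,\varepsilon^{-1}$. Since $3\Delta\varepsilon^{-2}\le1/2$,

$$G(u)-G(u-\Delta)=\Delta\big(6u\varepsilon^{-2}-3\Delta\varepsilon^{-2}+4\sqrt M\varepsilon^{-1}\big)\ge1 .$$

By Lemma 3, the nonnegative quantity $G(\sqrt{\beta_2(r)})$ drops by at least $1$ in every step. Its initial value is $G(\sqrt M)=3M\varepsilon^{-2}+4M\varepsilon^{-1}$. □

## 3.1. A value-based algorithm.

The second algorithm gives every normalized answer the weight $1$. Let

$$N=\Big\lceil\frac{M}{(\sqrt\rho-1)^2}\Big\rceil,\qquad\varphi=\frac{\sqrt M}{\sqrt M+\sqrt N},\qquad d=\frac1{1-\varphi}.$$

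**Algorithm** $\mathcal V(f,B,\varepsilon)$:

Initialize $L:=0\in\mathbb R^M$, $\omega:=0$ and $\theta:=M/\varphi$. Perform the following step $N$ times.

1. Set $\theta:=\theta+d$, $z_m:=1/(\theta-L_m)$, $Z_1:=\sum_mz_m$ and $Z_2:=\sum_mz_m^2$.
2. Call the block solver with $p_m=z_m+(1-Z_1)z_m^2/Z_2$, and obtain $\hat x$, $v$ and $a$.
3. Set $L:=L+a$, $\omega:=\omega+1/v$, and $x:=(1-\tau)x+\tau\hat x$ with $\tau=1/(v\omega)$.

Return $x$ and the price vector of a call with the largest value.

**Theorem 2** *For every $c\ge1$ and $\varepsilon\in(0,1)$, the value-based method $\mathcal V$ solves $(P_{\varepsilon,c})$ and $(D_{\varepsilon,c})$ in $\lceil M/(\sqrt{1+\varepsilon}-1)^2\rceil$ coordination steps.*

**Proof:** We show that $L<\theta e$ and $\sum_m1/(\theta-L_m)\le\varphi$ hold between steps. This is true initially. In terms of the numbers from line 1, the hypothesis gives

$$\varphi\ge\sum_m\frac{z_m}{1-dz_m}\ge Z_1+dZ_2 .$$

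In particular $1-Z_1\ge1/d$, so $p\in P$ and $p_m-z_m\ge z_m^2/(dZ_2)>0$.

Adding $e_m/p_m$ to $L$ therefore preserves $L<\theta e$, and raises the sum $Z_1$ by $z_m^2/(p_m-z_m)\le dZ_2$. So the invariant holds if $a=e_m/p_m$. By (2) and convexity it holds for every $a$.

At the end $\theta=M/\varphi+Nd=(\sqrt M+\sqrt N)^2\le\rho N$. Hence $L\le\rho Ne$, and Lemma 2 applies. □

**Remark.** The solver in [9] has an adjustable tolerance $t$ and ratio $c(1+t)$. Theorems 1 and 2 apply with this ratio in place of $c$. Taking $t=O(\varepsilon^2)$ and reducing $\varepsilon$ accordingly leaves the leading constants unchanged. The lower bounds below use answers of ratio $c$, so they hold for every $t\ge0$.

## 4. Analysis of the lower bounds.

Let $c>1$. From now on

$$\bar\varepsilon=\frac{c\,\varepsilon}{c-1},\qquad\rho=1+\bar\varepsilon .$$

Both lower bounds use the linear instance $f(x)=x$ on $B=[1,H]^M$. Here $\lambda^*=1$ and $\Lambda(p)=1$ for all $p\in P$. The solver answers a price vector $p$ by

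$$\hat x=e+(c-1)a,\qquad\text{where }a\ge0\text{ and }p^Ta=1 . \tag{3}$$

Such an answer has value exactly $c$, so it is admissible. A method learns about $B$ only from the answers. We may therefore fix $H$ afterwards, large enough for the finitely many answers given.

Every point that a method can form is $x=e+(c-1)y$, where $y$ is a convex combination of the vectors $a$. We identify $x$ with $y$. The point solves $(P_{\varepsilon,c})$ if and only if $y\le\rho e$.

The solver will mostly use the vectors

$$a(i,s)=s\,e_i+(1-sp_i)\,e,\qquad s>0,\quad sp_i\le1,$$

which satisfy the conditions in (3).

Call $q\in P$ a *witness* for a set of vectors if $q>0$ and $q^Ty>\rho$ for every $y$ in the set. A witness for a set is also one for its convex hull, and no point of that hull satisfies $y\le\rho e$. We measure a witness by

$$g(q)=\sum_mq_m^{2/3}-(K+1)^{1/3}-\sqrt{\bar\varepsilon}\,M^{1/3}.$$

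We need the elementary inequality

$$(1+u)^{2/3}\ge1+\tfrac23u-\tfrac19(1+2|u|)u^2\qquad(|u|\le1). \tag{4}$$

For $u\ge0$ it follows from Taylor's formula. For $u=-t<0$, the binomial series is $1-\frac23t-\frac19t^2-\sum_{n\ge3}c_nt^n$ with all $c_n>0$. Letting $t\to1$ gives $\sum_{n\ge3}c_n=\frac29$, which proves (4).

**Lemma 4** *Let $\bar\varepsilon<1$, and let $q$ be a witness for a set $Y$ of at most $K$ vectors, with $g(q)^3\ge\bar\varepsilon^{3/4}M$. For every $p\in P$ there are a vector $a$ as in (3) and a witness $q'$ for $Y\cup\{a\}$ such that*

$$g(q')^3\ge g(q)^3-D,\qquad\text{where }D=\tfrac13(1+2\sqrt{\bar\varepsilon})\,\bar\varepsilon^2 .$$

**Proof:** Let $U$ be the space of all $d\in\mathbb R^M$ with $e^Td=0$ and $y^Td=0$ for $y\in Y$. Every positive vector in $q+U$ is a witness for $Y$.

We first replace $q$ by a maximizer of $g$ over $P\cap(q+U)$. This maximizer is positive, because moving from a point with a zero entry towards the original $q$ increases $g$ at an infinite initial rate. The replacement can only increase $g=g(q)$, and optimality gives

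$$\sum_mq_m^{-1/3}d_m=0\qquad\text{for all }d\in U. \tag{5}$$

We will move only the coordinates in $S=\{m\mid q_m\ge\bar\varepsilon^{3/4}/M\}$. For $h\in\mathbb R^S$ let $d(h)$ have the entries $q_m^{2/3}h_m$ on $S$ and $0$ elsewhere. The subspace $\{h\mid d(h)\in U\}$ has codimension at most $K+1$ in $\mathbb R^S$. Let $\Pi$ be the orthogonal projection onto it. Put $\gamma=\bar\varepsilon/g$, and define the candidates

$$q^{(i)}=q+d(\gamma\Pi e_i)\quad(i\in S),\qquad\qquad q^{(i)}=q\quad(i\notin S).$$

*Every candidate is a witness for $Y$ with a small loss.* Let $h=\gamma\Pi e_i$ and $d=d(h)$. Then $\|h\|_2\le\gamma\le\bar\varepsilon^{3/4}M^{-1/3}$. For $m\in S$ this gives

$$|d_m|/q_m=|h_m|\,q_m^{-1/3}\le\sqrt{\bar\varepsilon}<1 .$$

So $q^{(i)}$ is positive, and hence a witness for $Y$. Apply (4) with $u=d_m/q_m$, multiply by $q_m^{2/3}$, and sum over $m$. The linear terms cancel by (5), and we obtain

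$$g(q^{(i)})\ge g-\tfrac19(1+2\sqrt{\bar\varepsilon})\|h\|_2^2\ge g-\frac{D}{3g^2}.$$

As $D\le\bar\varepsilon^2\le g^3$, the right side is positive. Convexity of the cube now gives $g(q^{(i)})^3\ge g^3-D$.

*Some candidate is a witness for a new answer.* The numbers $1-\Pi_{ii}$ lie in $[0,1]$, and their sum is at most $K+1$. By Hölder's inequality,

$$\sum_{i\in S}q_i^{2/3}(1-\Pi_{ii})\le\Big(\sum_{i\in S}q_i\Big)^{2/3}\Big(\sum_{i\in S}(1-\Pi_{ii})^3\Big)^{1/3}\le(K+1)^{1/3}.$$

By the choice of $S$ we also have $\sum_{i\notin S}q_i^{2/3}<\sqrt{\bar\varepsilon}\,M^{1/3}$. Together these give

$$\sum_{i=1}^Mq^{(i)}_i=1+\gamma\sum_{i\in S}q_i^{2/3}\Pi_{ii}>1+\gamma g=\rho .$$

Since the prices sum to $1$, some index satisfies $q^{(i)}_i>\rho p_i$. Choose $s>\rho/q_i^{(i)}$ with $sp_i\le1$, and take $a=a(i,s)$ and $q'=q^{(i)}$. Then $q'^Ta\ge s\,q^{(i)}_i>\rho$. □

**Theorem 3** *Let $c>1$, $\varepsilon\in(0,1)$ and $1\le K\le M-2$. Every $K$-point method for $(P_{\varepsilon,c})$ needs more than*

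$$N_0=\frac{3M}{\bar\varepsilon^{2}}\left[\left(1-\Big(\frac{K+1}{M}\Big)^{1/3}\right)^3-6\sqrt{\bar\varepsilon}\right]$$

*coordination steps on some linear instance with some admissible sequence of answers.*

**Proof:** Put $\alpha=1-((K+1)/M)^{1/3}\in(0,1)$. We may assume $N_0\ge1$, so that $\bar\varepsilon<1/36$.

The vector $q^0=e/M$ is a witness for the empty list, and

$$g(q^0)^3=M(\alpha-\sqrt{\bar\varepsilon})^3\ge M(\alpha^3-3\sqrt{\bar\varepsilon}).$$

Moreover,

$$N_0D=M(1+2\sqrt{\bar\varepsilon})(\alpha^3-6\sqrt{\bar\varepsilon})\le M(\alpha^3-4\sqrt{\bar\varepsilon}).$$

Hence $g(q^0)^3-nD\ge\sqrt{\bar\varepsilon}\,M\ge\bar\varepsilon^{3/4}M$ for all $n\le N_0$.

The method is deterministic, so the solver knows the current list $Y$ and can answer according to Lemma 4. The new list lies in the convex hull of $Y\cup\{a\}$, so $q'$ is a witness for it. By induction, after $n\le N_0$ steps the list has a witness $q^n$ with $g(q^n)^3\ge g(q^0)^3-nD$. No convex combination of this list solves $(P_{\varepsilon,c})$. □

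**Remark.** Some limit on storage is necessary, by a standard cutting plane argument. Query the centre of gravity of the set $Q=\{q\in P\mid q^Ta^j\ge1\text{ for all earlier }j\}$, and keep every normalized answer $a^j$. If $a^j=e$, Lemma 2 applies at once. Otherwise the new cut passes through the centre, and by Grünbaum's theorem [8] it leaves at most $2/3$ of the volume. As long as no weights as in Lemma 2 exist, the minimax theorem gives $q^*\in P$ with $q^{*T}a^j>1+\varepsilon$ for all $j$. Then $Q$ contains $(q^*+\varepsilon P)/(1+\varepsilon)$. So $O(M\ln(2/\varepsilon))$ steps suffice when all answers are stored.

## 4.1. Analysis for value-based step lengths.

All answers (3) have the same value. Against a value-based method the solver therefore knows $\tau$ before it chooses $a$. We show that it can then keep the decrease of $\beta_1(y-\rho e)$ close to $(\sqrt\rho-1)^2$ per step. The main difficulty is that the minimizer $\eta$ in (1) changes with each answer. The next lemma bounds the effect of this change.

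**Lemma 5** *Let $z_1\ge\cdots\ge z_M>0$ with $\sum_iz_i=\sum_iz_i^2=\beta$. Put $\mu_i=\min\{\sum_{j\le i}z_j,\ \sum_{j\ge i}z_j\}$. Then $\sum_iz_i^2/\mu_i\le5\sqrt\beta$.*

**Proof:** If $\mu_i$ equals the first sum, then $\mu_i\ge iz_i$. By the Cauchy–Schwarz inequality these indices contribute at most $\sum_iz_i/i\le\sqrt{2\beta}$.

For any other index the first sum exceeds $\beta/2$. Then $\beta\ge z_i\sum_{j\le i}z_j$ gives $z_i<2$. With $T_i=\sum_{j\ge i}z_j\ge z_i$ we get

$$z_i^2/T_i\le\sqrt2\,z_i/\sqrt{T_i}\le2\sqrt2\,\big(\sqrt{T_i}-\sqrt{T_{i+1}}\big).$$

These indices contribute at most $2\sqrt{2\beta}$, and $3\sqrt2<5$. □

**Lemma 6** *Let $1<\rho\le2$, and let $r$ be active with $\beta=\beta_1(r)\ge576$. Put*

$$\kappa=\Big(\frac{\sqrt\rho-1}{1-6/\sqrt\beta}\Big)^2<1 .$$

*For all $p\in P$ and $\psi\ge0$ there is a vector $a$ as in (3) such that $r'=\psi r+a-\rho e$ has a positive entry and $\beta_1(r')\ge\beta-\kappa$.*

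**Proof:** If $e^Tr>0$, then $\eta=0$ is the minimizer in (1) and $\beta=M$. Both facts remain true when the mean of $r$ is subtracted from each entry, and this can only decrease $r'$. So we may assume $e^Tr\le0$. The derivative of the sum in (1) then vanishes at the minimizer, and with Lemma 1 we have

$$\sum_jz_j=\sum_jz_j^2=\beta,\qquad\sum_jz_j^2r_j=0 . \tag{6}$$

Order the coordinates so that $r$, and hence $z$, is nonincreasing.

*Choice of the answer.* With $\mu_i$ from Lemma 5, put $\theta_i=1-z_i/\mu_i\in[0,1]$ and $\ell=1+(1-5/\sqrt\beta)\sqrt\kappa<2$. Define $\pi_i$ by

$$\rho\beta\,\pi_i=\Big(1-\frac\kappa\beta\Big)\Big[(2\ell-\ell^2)z_i^2+2\ell z_i\sqrt{\theta_i\kappa}+\frac{\ell^2\kappa\psi}{\rho\beta}\,z_i^2r_i\Big]. \tag{7}$$

Lemma 5 gives $\sum_iz_i\sqrt{\theta_i}\ge\sum_iz_i\theta_i\ge\beta-5\sqrt\beta$. Summing (7) and using (6), we obtain $\rho\sum_i\pi_i\ge(1-\kappa/\beta)\ell^2$. Furthermore,

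$$\sqrt{1-\kappa/\beta}\;\ell\ge\ell-2\kappa/\beta>\ell-\sqrt{\kappa/\beta}=\sqrt\rho .$$

Thus $\sum_i\pi_i>1$, and some index has $\pi_i>p_i$. Fix this $i$, and take $s=1/\pi_i$ and $a=a(i,s)$.

Let $r^\circ=\psi r+se_i-\rho e$. Since $sp_i<1$, we have $r'>r^\circ$. It suffices to prove $\beta_1(r^\circ)\ge\beta-\kappa$. Indeed, $r^\circ$ then has a nonnegative entry, so $r'$ has a positive one, and $\beta_1(r')\ge\beta_1(r^\circ)$.

*Lower bound on $\beta_1(r^\circ)$.* Suppose that some $\eta'\ge0$ with $\eta'r^\circ<e$ gives $\sum_j1/(1-\eta'r^\circ_j)<\beta-\kappa$. Then $\eta'>0$, since $\beta\le M$. Put

$$u=\frac{\eta'}{1+\rho\eta'},\qquad X=\rho\beta u\in(0,\beta),\qquad b_j=1-u\psi r_j .$$

We have $e-\eta'r^\circ=(b-us\,e_i)/(1-X/\beta)$. Hence $b>0$ and $b_i>us$, and the assumption reads

$$R:=\sum_j\frac1{b_j}+\Delta<\frac{\beta(\beta-\kappa)}{\beta-X},\qquad\text{where }\Delta=\frac1{b_i-us}-\frac1{b_i}>0 . \tag{8}$$

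The numbers $\xi_j=z_jb_j=(1-u\psi r_j)/(1-\eta r_j)$ are monotone in $j$. So $\xi_j\ge\xi_i$ holds throughout one of the sets $\{j\le i\}$ and $\{j\ge i\}$. Call this set $J$, and put $\mu=\sum_{j\in J}z_j\ge\mu_i$. Define $\delta\in(0,\xi_i)$ by

$$\mu\Big(\frac1{\xi_i-\delta}-\frac1{\xi_i}\Big)=\Delta .$$

The function $\xi\mapsto1/(\xi-\delta)-1/\xi$ is decreasing for $\xi>\delta$, and $\sum_jz_j\xi_j=\beta$ by (6). Using the Cauchy–Schwarz inequality in the second step, we get

$$R\ge\sum_{j\in J}\frac{z_j}{\xi_j-\delta}+\sum_{j\notin J}\frac{z_j}{\xi_j}\ge\frac{\beta^2}{\beta-\mu\delta}.$$

Comparison with (8) yields

$$0<\mu\delta<\frac{X-\kappa}{1-\kappa/\beta}. \tag{9}$$

The definitions of $\Delta$ and $\delta$ can be rewritten as

$$\frac1{us}=\frac1{b_i}+\frac1{\Delta b_i^2},\qquad\frac{z_i^2}{\mu\delta}=\frac{z_i}{\mu b_i}+\frac1{\Delta b_i^2}.$$

Subtract the second equation from the first and multiply by $X$. With $A=X/b_i>0$ and (9), this gives

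$$\rho\beta\,\pi_i=\Big(1-\frac{z_i}\mu\Big)A+\frac{Xz_i^2}{\mu\delta}>\Big(1-\frac\kappa\beta\Big)\Big[\theta_iA+\frac{z_i^2}{1-\kappa/X}\Big]. \tag{10}$$

Now apply $1/t\ge2\ell-\ell^2t$ to $t=1-\kappa/X>0$, and use the identity $1/X=1/A+\psi r_i/(\rho\beta)$. The bracket in (10) is at least

$$(2\ell-\ell^2)z_i^2+\Big(\theta_iA+\frac{\ell^2\kappa z_i^2}{A}\Big)+\frac{\ell^2\kappa\psi}{\rho\beta}\,z_i^2r_i .$$

The middle term is at least $2\ell z_i\sqrt{\theta_i\kappa}$. So the strict inequality (10) contradicts (7). □

**Theorem 4** *Let $c>1$ and $0<\bar\varepsilon\le1$. Every value-based method for $(P_{\varepsilon,c})$ needs more than*

$$N_1=\frac{M-24\sqrt M}{(\sqrt{1+\bar\varepsilon}-1)^2}$$

*coordination steps on some linear instance with some admissible sequence of answers.*

**Proof:** We may assume $N_1\ge1$, so that $M>576$. Let $r=y-\rho e$ for the stored point $y$, and let $r=0$ before any point is stored. Initially $\beta_1(r)=M$. The step that stores the first point has $\tau=1$.

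In each step the solver computes the step length $\tau$ that the method will use for an answer of value $c$. If $\tau=0$, it takes $a=e$, and $r$ does not change. Otherwise the new excess vector is $\tau(\psi r+a-\rho e)$ with $\psi=(1-\tau)/\tau$, and the solver takes $a$ from Lemma 6.

Consider $E(\beta)=\beta-24\sqrt\beta$. This function is increasing for $\beta\ge144$, and for $\beta>0$ it is nonnegative exactly when $\beta\ge576$. With $\beta$ and $\kappa$ as in Lemma 6,

$$E(\beta)-E(\beta-\kappa)\le\kappa\Big(1-\frac{12}{\sqrt\beta}\Big)\le\kappa\Big(1-\frac6{\sqrt\beta}\Big)^2=(\sqrt\rho-1)^2 .$$

By induction, after $n\le N_1$ steps we have

$$E(\beta_1(r))\ge E(M)-n(\sqrt\rho-1)^2\ge0,$$

and Lemma 6 remains applicable. Throughout these steps, the excess vector of any stored point has a positive entry. So no such point solves $(P_{\varepsilon,c})$. □

## 4.2. Bounds independent of the ratio $c$.

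Let $N_K(M,\varepsilon)$ be the least $N$ such that, for every $c\ge1$, some $K$-point method solves $(P_{\varepsilon,c})$ within $N$ steps, for all instances with $M$ constraints and all admissible answers. Define $N_{\rm val}(M,\varepsilon)$ in the same way for value-based methods.

**Corollary 1** *As $\varepsilon\to0$ and $M\to\infty$ with $1\le K=o(M)$,*

$$N_K(M,\varepsilon)=(3+o(1))\,M\varepsilon^{-2},\qquad N_{\rm val}(M,\varepsilon)=(4+o(1))\,M\varepsilon^{-2}.$$

*No relation between the rates of $\varepsilon$ and $M$ is required.*

**Proof:** Let $c\to\infty$ in Theorems 3 and 4, so that $\bar\varepsilon\to\varepsilon$. Compare the results with Theorems 1 and 2, using $(\sqrt{1+\varepsilon}-1)^{-2}=(4+O(\varepsilon))\varepsilon^{-2}$. □

## 5. Conclusion.

Among deterministic methods that store $o(M)$ points, the $c$-independent bound of Jansen and Zhang can be lowered to $(3+o(1))M\varepsilon^{-2}$ and no further. With step lengths of the kind given by their explicit rule, the limit is $(4+o(1))M\varepsilon^{-2}$. Both optimal algorithms also return a solution of the dual problem.

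Three questions remain open. For a fixed ratio $c>1$, our upper and lower constants differ by the factor $(1-1/c)^2$, and the lower bounds say nothing about exact solvers. When $K$ is a constant fraction of $M$, Theorems 1 and 3 give the order $M\varepsilon^{-2}$ for small $\varepsilon$, but not the constant. Finally, our lower bounds use a solver whose answers depend on the history and which can predict the method. They do not cover solvers that are fixed functions of the price vector, or methods with hidden random choices.
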